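# Super-cubic statistical query lower bounds for covariance selection and feature selection

Claude

*Autonomous unpublished manuscript*

## Summary

Exhaustive search recovers a Gaussian graphical model with $p$ nodes, degree $d$ and strong edges from order $d\log p$ observations, whatever its condition number. The same holds for a well separated $d$-sparse Gaussian regression. Earlier work gives evidence that efficient methods need about $d^2$ observations. We go beyond this quadratic barrier in the statistical query model.

Let $a<\log_3(2e)=1.5411\ldots$, allow $p^b$ queries for any fixed $b$, and let $d$ lie between a constant and a small power of $p$, both depending on $(a,b)$. Then covariance selection is impossible at the accuracy of $d^{2a}$ observations, in particular $d^{3.08}$. This holds even if every nonzero partial correlation is at least $1/3$ in size. The same bound holds for feature selection with an unknown feature covariance. When that covariance is known, neither selection nor nontrivial prediction is possible at the accuracy of $d^{a}$ observations. Parallel bounds hold for polynomial tests of degree $b\log p/\log d$. The hard instances are ill-conditioned. The bounds are unconditional for these two classes of methods, but they are not running-time bounds for arbitrary algorithms.

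**Keywords:** Computational-statistical gap; degree of separation; graphical models; $L_0$-likelihood; permanents; statistical queries.

## 1 Introduction

A selection method for high-dimensional data should use few observations and should be computable. For weakly dependent features both goals can be met at once. For strongly dependent features the known optimal methods search over subsets, and it is unclear how much more data is needed to avoid the search.

Consider a regression $Y=X^T\beta^0+\varepsilon$, where $X\sim N(0,\Sigma)$ has $p$ coordinates and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. Let $A_0$ be the support of $\beta^0$, let $p_0=|A_0|\le d$, and write $\sigma_A^2=\mathrm{Var}(Y\mid X_A)$. Shen, Pan and Zhu [16] studied selection under the degree-of-separation condition

$$C_{\min}\equiv\min_{A\ne A_0,\ |A|\le p_0}\frac{\sigma_A^2-\sigma^2}{|A_0\setminus A|}\ \ge\ d_0\,\sigma^2\,\frac{\log p}{n},\tag{1}$$

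where $n$ is the sample size and $d_0$ is a constant. They analyzed the $L_0$-constrained likelihood, proposed a truncated $L_1$ surrogate for computation, and applied both to precision matrices. Their guarantees concern global optimizers, and (1) does not bound the condition number of $\Sigma$. Whether any tractable method works under such a condition is a separate question.

The question is especially clear for graphical models. If the degree is at most $d$ and all nonzero partial correlations are at least $\kappa$ in size, then $O(d\kappa^{-2}\log p)$ observations suffice, in time $p^{O(d)}$ [13]. Polynomial-time methods that need no condition number bound are known for attractive and walk-summable models [9].

There are several kinds of negative results. Returning a *sparse* vector or its support is hard under worst-case or lattice assumptions [14] [17] [7] [6]. Those results do not restrict dense predictors. Strong lower bounds hold for one family of algorithms, the preconditioned Lasso [10]. The closest work is that of Kelner, Koehler, Meka and Rohatgi [12] and of Buhai, Ding and Tiegel [4]. Using sparse principal components with a negative spike, they give evidence that efficient prediction needs about $d^2$ observations, and [12] obtains the same exponent for graphical models. In their instances the feature covariance is unknown and itself reveals the support.

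Three questions remain. First, is the cost of efficiency only quadratic? Second, does it disappear when the feature covariance, a nuisance parameter, is known? Third, is the cost at most quadratic when the entire precision matrix is sparse and all its edges are strong?

This article answers all three negatively for statistical query methods. Put

$$a_*=\log_3(2e)=1.5411\ldots,$$

fix $a<a_*$ and $b\ge1$, and let $d_1\le d\le p^{\delta}$, where $d_1$ and $\delta$ depend on $(a,b)$. The table gives sample sizes at which every method making $p^b$ queries fails on our instances. Exhaustive search succeeds on all of them with $O(d\log p)$ observations.

| Problem | Earlier evidence | This article |
|---|---|---|
| Covariance selection, strong edges | about $d^{2}$ [12] | $d^{2a}$, e.g. $d^{3.08}$ |
| Feature selection, unknown $\Sigma$ | about $d^{2}$ [4] [12] | $d^{2a}$, e.g. $d^{3.08}$ |
| Prediction by any rule, known $\Sigma$ | no polynomial gap known to us | $d^{a}$, e.g. $d^{1.54}$ |

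The three bounds come from one geometric fact. When features are orthogonal, two sums of $d$ features with one term in common have correlation $1/d$. This is the source of the exponent 2. We construct dependent features whose sums cancel so strongly that their correlations stay below $d^{-a}$, apart from events rarer than a prescribed power of $1/p$. The relevance of nearly orthogonal sparse directions to regression was pointed out in [11].

Section 2 defines the classes of methods and gives the construction. Section 3 states the geometric theorem and a general lower bound. Sections 4 and 5 apply them to regression and to precision matrices. Section 6 discusses the scope of the results, and Section 7 contains the proofs.

## 2 Method and computation

### 2.1 Methods of limited cost

We use the statistical query model of [8], in the form VSTAT($n$) of [5]. A *query method with budget $(n,Q)$* chooses up to $Q$ measurable functions $\phi$ of one observation, each with values in $[0,1]$. For each one it receives a number within

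$$\max\Big\{\frac1n,\ \sqrt{\frac{\mu(1-\mu)}{n}}\Big\}\tag{2}$$

of $\mu=E\phi$. Any such answer is *admissible*. The tolerance (2) models the accuracy of an average of $n$ observations.

Queries may be adaptive and randomized, and computation between queries is free. The method may know the whole family of candidate distributions. In particular, it may rescale or precondition the variables in any way. A method is successful only if it works for all admissible answers.

We also consider *polynomial tests*, which use an actual sample of size $n$. Let $\{P_S:S\in\mathcal S\}$ be a finite family and $P_0$ a reference distribution. Define

$$\mathrm{Adv}(n,D)=\sup_f\frac{\big|\,|\mathcal S|^{-1}\sum_S E_Sf-E_0f\,\big|}{(\mathrm{Var}_0f)^{1/2}},$$

where $f$ ranges over nonconstant polynomials of degree at most $D$ in the sample. A small value means that no such statistic has a mean shift comparable to its null standard deviation.

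### 2.2 Sparse sums with cancellation

Fix integers $t\ge3$, $m\ge 1$ and $r\ge1$. Define an integer matrix $B_1$ with rows and columns indexed by

$$(z,\ell)\in\{0,1,2\}^t\times\{-t,\dots,t\}^m\quad\text{and}\quad(c,i)\in\{1,2\}^t\times\{1,\dots,m\}^t,$$

and with entries

$$B_1\big((z,\ell),(c,i)\big)=(-1)^{\#\{j:\,z_j=0\}}\ I\big(z_j\in\{0,c_j\}\text{ for all }j\big)\ \prod_{s=1}^t\ell_{i_s}.\tag{3}$$

Let $H$ be a $2t\times m$ sign matrix with rows $h_{j1},h_{j2}$ for $j=1,\dots,t$. It selects $3^t$ rows of $B_1$:

$$S_1(H)=\Big\{\Big(z,\ \sum_{j:\,z_j\ne0}h_{jz_j}\Big):\ z\in\{0,1,2\}^t\Big\}.$$

Let $T_1(H)$ be the sum of these rows. By inclusion and exclusion, as in Ryser's formula for the permanent [15],

$$T_1(H)_{(c,i)}=\sum_{J\subset\{1,\dots,t\}}(-1)^{t-|J|}\prod_{s=1}^t\sum_{j\in J}h_{jc_j}(i_s)=\sum_{\pi}\prod_{s=1}^t h_{\pi(s),c_{\pi(s)}}(i_s),\tag{4}$$

where $\pi$ runs over the permutations of $\{1,\dots,t\}$.

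Two properties of (4) matter. A single row is described by about $m\log t$ bits, whereas $H$ has $2tm$ bits. For large $t$, therefore, a search of polynomial size in the number of rows can guess only a small fraction of $H$. In addition, every term that omits some index $j$ has cancelled, so such a partial guess is of little use.

The final matrix is the Kronecker power $B=B_1^{\otimes r}$, and the selected sets are products $S=S_1(H_1)\times\cdots\times S_1(H_r)$.

## 3 Theory

This section bounds the correlations between the sparse sums and turns such bounds into lower bounds for the methods of Section 2.1. Throughout, $S$ and $S'$ are independent uniform members of a finite family $\mathcal S$, and $\|x\|_{L^q}=(E|x|^q)^{1/q}$ refers to this randomness.

### 3.1 Nearly orthogonal sparse sums

For an integer matrix $B$, let

$$\mathrm{size}(B)=\#\text{rows}+\#\text{columns}+2\sum_{u,o}|B_{uo}|.$$

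For a set $S$ of rows, let $T_S$ be their sum, and put $\rho(S,S')=\langle T_S,T_{S'}\rangle/(\|T_S\|\,\|T_{S'}\|)$.

**Theorem 1** (*Correlation bound*). Let $0<a<a_*$ and $b\ge1$. There are constants $d_1$ and $\delta\in(0,1/2]$, depending only on $(a,b)$, with the following property. Whenever $d_1\le d\le p^\delta$, there exist an integer matrix $B$ and a family $\mathcal S$ of sets of its rows such that:

**A.** $B$ has no zero column, and $\mathrm{size}(B)\le p$.

**B.** All $S\in\mathcal S$ have the same cardinality $k$, with $2\le k\le d$. They all contain one fixed zero row $u_0$, and $T_S\ne0$ for each of them.

**C.** For $q=b\log p/\log d$,

$$\|\rho(S,S')\|_{L^q}\le d^{-a}.\tag{5}$$

For comparison, suppose that there are at most $p$ rows and that they are orthonormal. Two random sets from any family then intersect with probability at least $1/p$. Hence $\|\rho\|_{L^q}\ge d^{-1}p^{-1/q}=d^{-1-1/b}$. Thus orthonormal rows cannot give (5) for any $a>1$ once $b$ is large.

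### 3.2 A general lower bound

**Assumption A.** After one invertible linear change of variables, $P_0=N(0,I)$ and $P_S=N(0,I+\Delta_S)$, with $\|\Delta_S\|<1$ in operator norm. For some $\nu\in\{1/2,1\}$ and real numbers $x_{SS'}$,

$$\det(I-z\Delta_S\Delta_{S'})=(1-z\,x_{SS'})^{2\nu}\quad\text{for all real }z.$$

Moreover, $x_{SS'}\le1-1/\Gamma$ for all $S,S'$, and $\|x_{SS'}\|_{L^q}\le\alpha$, where $\Gamma\ge1$ and $q\ge1$.

Under $P_S$, the *null-first rule* answers a query $\phi$ with $E_0\phi$ if that is admissible, and with $E_S\phi$ otherwise. This rule is always admissible.

**Theorem 2** (*Indistinguishability*). Suppose that Assumption A holds.

**A.** Run a query method with budget $(n,Q)$ on $P_S$ under the null-first rule, with $S$ uniform. The probability that some answer differs from $E_0\phi$ is at most

$$4Q\,(n\Gamma)^{1/2}(8n\alpha)^{q/2}.$$

**B.** If $n\alpha\le1/2$, then $\mathrm{Adv}(n,2q)\le(2n\alpha)^{1/2}$.

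Part A uses the average correlation argument of [5], and part B uses a Hermite calculation as in [1]. See [3] for the relation between the two. These methods are standard, and the new input is Theorem 1.

## 4 Linear regression with known covariance

Take $B$ and $\mathcal S$ from Theorem 1, and add zero rows so that $B$ has $p$ rows. Let $v_S$ be the indicator vector of $S$. With $\lambda=p^3$ and $\omega=2p^8$, put

$$\Sigma=I+\lambda^2BB^T,\qquad \beta_S=\Big(\frac{\omega}{v_S^T\Sigma v_S}\Big)^{1/2}v_S,\qquad\sigma=1.\tag{6}$$

Let $P_S$ be the law of $(X,Y)$ when $\beta^0=\beta_S$. Under the reference law $P_0$, $X\sim N(0,\Sigma)$ and $Y\sim N(0,1+\omega)$ are independent. For a measurable predictor $f$, define the explained fraction of variance

$$R_S^2(f)=\max\Big\{0,\ 1-\frac{E_S(Y-f(X))^2}{E_SY^2}\Big\}.$$

**Theorem 3** (*Known covariance*). Let $0<a<a_*$ and $b\ge1$. There are positive constants $d_1,\delta,c$, depending only on $(a,b)$, such that for $d_1\le d\le p^\delta$ the family (6) can be chosen with the following properties.

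**A.** The matrix $\Sigma$ does not depend on $S$, and its eigenvalues are at least one. Each $\beta_S$ has $p_0\le d$ nonzero entries, all at least one, and $C_{\min}\ge\sigma^2$.

**B.** Let $n\le d^{a}$, let $S$ be uniform, and let queries be answered by the null-first rule. Any method with budget $(n,p^b)$ finds the support with probability at most $1/p$. If it outputs a predictor $\hat f$ of any form, then $E\,R_S^2(\hat f)\le1/d$.

**C.** For $n\le d^a$, $\mathrm{Adv}(n,\,b\log p/\log d)\le d^{-c}$.

The true regression function explains almost all of the variance of $Y$, while the methods in part B explain almost none. The next result shows that the obstacle is the number of queries, not their accuracy.

**Proposition 1** (*Exhaustive search*). Consider a finite family of Gaussian regressions with distinct supports of a common size $p_0\ge 1$ and with a common $\sigma$. Suppose that in each of them $\sigma_A^2\ge\frac43\sigma^2$ for all $A\ne A_0$ with $|A|\le p_0$.

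**A.** The $L_0$-constrained likelihood with model size $p_0$ selects $A_0$ with probability at least $1-1/p$ when $n\ge Cp_0\log p$, for an absolute constant $C$.

**B.** A query method with $n=400$ identifies $A_0$ using one query for each member of the family.

Proposition 1 applies to (6), where $\sigma_A^2\ge2\sigma^2$ for all such $A$.

## 5 Estimation of a precision matrix

The inverse of the matrix $\Sigma$ in (6) need not be sparse. We therefore realize $B$ by a sparse Gaussian network, using the familiar device of splitting a linear map into elementary additions. All nodes of the network are observed.

### 5.1 A sparse network

Let each node have its own independent $N(0,1)$ noise, written $\xi$, and keep $\lambda=p^3$. Call $(u,o,i)$ a *unit* if $1\le i\le|B_{uo}|$. There are four kinds of nodes.

1. Each column $o$ has a *source*, equal to $\lambda\xi$.
2. Each unit has a *copy*. The copies of column $o$ form a path starting at its source, and each equals its predecessor plus $\xi$.
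3. Each unit has a *partial sum*. The partial sums of row $u$ form a path. Each equals its predecessor, plus $\mathrm{sign}(B_{uo})$ times the copy of the same unit, plus $\xi$.
4. Each row $u$ has a *terminal*, equal to the last partial sum of that row plus $\xi$.

A missing predecessor or partial sum counts as zero. The network has $\mathrm{size}(B)$ nodes, and we add independent standard normal nodes to reach $p$. Let $\Omega_0$ be its precision matrix. With $v_S$ now the indicator of the terminals in $S$, define

$$\Omega_S=\Omega_0+v_Sv_S^T,\qquad P_S=N(0,\Omega_S^{-1}),\qquad P_0=N(0,\Omega_0^{-1}).\tag{7}$$

Thus one unknown clique is added to a known graph. A rank-one perturbation of this kind is the negative spike of [4] [12]. The difference here is the background $\Omega_0$ against which it is added.

### 5.2 Theory for covariance selection

**Theorem 4** (*Super-cubic lower bound*). Let $0<a<a_*$ and $b\ge1$. There are positive constants $d_1,\delta,c$, depending only on $(a,b)$, such that for $d_1\le d\le p^\delta$ the family (7) can be chosen with the following properties.

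**A.** Each $\Omega_S$ is a $p\times p$ positive definite matrix with diagonal entries in $[1,3]$ and off-diagonal entries in $\{0,\pm1\}$. Its graph has degree at most $d$, and every nonzero partial correlation is at least $1/3$ in size.

**B.** Let $n\le d^{2a}$, let $S$ be uniform, and let queries be answered by the null-first rule. Any method with budget $(n,p^b)$ recovers the graph with probability at most $1/p$.

**C.** For $n\le d^{2a}$, $\mathrm{Adv}(n,\,b\log p/\log d)\le d^{-c}$.

By part A and Theorem 1 of [13], exhaustive search recovers each of these graphs with high probability from $O(d\log p)$ observations.

Theorem 4 also bears on the first question raised in [16], which asks how many candidate variables can be handled. Take $d=\lceil n^{1/3}\rceil$ with $n$ large, and consider edges of strength at least $1/3$. Exhaustive search permits $p=\exp(c'n^{2/3})$ for a constant $c'>0$. A method with budget $(n,p^b)$ already fails for every $p\ge n^{C}$, where $C$ depends only on $b$. The quadratic bounds give such a collapse only when $d$ exceeds about $n^{1/2}$.

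Regressing one node on the others gives the corresponding result for feature selection.

**Corollary 1** (*Unknown covariance*). In Theorem 4, let $Y$ be the terminal $u_0$ and let $X$ consist of the other $p-1$ nodes. This is a Gaussian regression with $p_0<d$, $\sigma^2=1/2$, all nonzero coefficients equal to $-1/2$, and

$$C_{\min}\ge\frac{\sigma^2}{p_0+2}.$$

Condition (1) and Proposition 1(A) therefore hold with $n$ of order $p_0\log p$. Nevertheless, for $n\le d^{2a}$ and $S$ uniform, any method with budget $(n,p^b)$ finds the support with probability at most $1/p$ under the null-first rule.

## 6 Discussion

A degree of separation that suffices for the $L_0$-likelihood can be far from sufficient for methods making polynomially many queries. For such methods the dependence on $d$ is worse than cubic, and it remains superlinear when the feature covariance is known.

The results have three limits.

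First, they concern query methods and polynomial tests of the stated degree. They do not exclude algorithms outside these classes, and they do not contradict guarantees for global optimizers such as those in [16]. The evidence for the exponent 2 in [4] [12] extends to polynomials of higher degree than ours.

Second, our instances are ill-conditioned and lie outside the bounded-eigenvalue parameter space in Section 5.2 of [16]. Some ill-conditioning is unavoidable, because under a restricted eigenvalue condition the Lasso is accurate with order $d\log p$ observations [2].

Third, the gaps are polynomial. We do not claim that $a_*$ is optimal, and we do not settle whether some efficient method works with a number of observations polynomial in $d$ and $\log p$.

## References

1. Bandeira AS, Kunisky D, Wein AS. Computational hardness of certifying bounds on constrained PCA problems. ITCS. 2020.
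2. Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. Ann Statist. 2009; 37:1705–1732.
3. Brennan M, Bresler G, Hopkins SB, Li J, Schramm T. Statistical query algorithms and low-degree tests are almost equivalent. COLT. 2021.
4. Buhai RD, Ding J, Tiegel S. Computational-statistical gaps for improper learning in sparse linear regression. COLT. 2024.
5. Feldman V, Grigorescu E, Reyzin L, Vempala SS, Xiao Y. Statistical algorithms and a lower bound for detecting planted cliques. J ACM. 2017; 64(2).
6. Gao M, Aragam B. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990. 2025.
7. Gupte A, Vafa N, Vaikuntanathan V. Sparse linear regression and lattice problems. TCC. 2024.
8. Kearns M. Efficient noise-tolerant learning from statistical queries. J ACM. 1998; 45:983–1006.
9. Kelner J, Koehler F, Meka R, Moitra A. Learning some popular Gaussian graphical models without condition number bounds. NeurIPS. 2020.
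10. Kelner J, Koehler F, Meka R, Rohatgi D. On the power of preconditioning in sparse linear regression. FOCS. 2021.
11. Kelner J, Koehler F, Meka R, Rohatgi D. Feature adaptation for sparse linear regression. NeurIPS. 2023.
12. Kelner J, Koehler F, Meka R, Rohatgi D. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT. 2024.
13. Misra S, Vuffray M, Lokhov AY. Information theoretic optimal learning of Gaussian graphical models. COLT. 2020.
14. Natarajan BK. Sparse approximate solutions to linear systems. SIAM J Comput. 1995; 24:227–234.
15. Ryser HJ. Combinatorial Mathematics. Mathematical Association of America; 1963.
16. Shen X, Pan W, Zhu Y. Likelihood-based selection and sharp parameter estimation. J Amer Statist Assoc. 2012; 107:223–232.
17. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT. 2014.

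## 7 Appendix

### Proof of Theorem 1

Put $\epsilon=(a_*-a)/8$, so that $\epsilon<1/2$. Fix $t\ge3$ with $\epsilon^3t/(24\log t)\ge b$. Steps 1 to 3 hold for any $m\ge m_0\equiv8t^2/\epsilon^4$.

Let $\mathcal H$ be the set of $2t\times m$ sign matrices with $\|HH^T/m-I\|\le\epsilon$. For a uniform sign matrix,

$$E\|HH^T/m-I\|_F^2\le4t^2/m\le\epsilon^2/2.$$

By Markov's inequality, $\mathcal H$ contains at least half of all sign matrices.

*Step 1: inner products are sums of permanents.* Let $e_{j1},e_{j2}$, $j\le t$, be the coordinate vectors of $\mathbb R^{2t}$. For $c\in\{1,2\}^t$, define the unit tensor

$$\psi_c=(t!)^{-1/2}\sum_\pi\ \bigotimes_{s=1}^t e_{\pi(s),c_{\pi(s)}}.$$

For a $2t\times2t$ matrix $M$, let $M_c$ be its principal submatrix on $\{(j,c_j):j\le t\}$. Expanding the two sums over permutations gives

$$\langle\psi_c,M^{\otimes t}\psi_c\rangle=\mathrm{per}(M_c).\tag{8}$$

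By (4), block $c$ of $T_1(H)$ equals $(t!)^{1/2}(H^T)^{\otimes t}\psi_c$. Therefore

$$\langle T_1(H),T_1(H')\rangle=t!\,m^t\sum_c\mathrm{per}(M_c),\qquad M=HH'^T/m.$$

If $H=H'\in\mathcal H$, then $M^{\otimes t}\succeq(1-\epsilon)^tI$, so each of the $2^t$ permanents is at least $(1-\epsilon)^t$. In particular $T_1(H)\neq0$. For $H,H'\in\mathcal H$, the cosine $\rho_1$ between $T_1(H)$ and $T_1(H')$ thus satisfies

$$|\rho_1|\le2^{-t}(1-\epsilon)^{-t}\sum_c|\mathrm{per}(M_c)|.\tag{9}$$

*Step 2: a bound for the permanents.* Let $M=UDV^T$ be a singular value decomposition. The singular values $D_i$ are at most $1+\epsilon$. Put $F=UDU^T$ and $F'=VDV^T$. By (8) and the Cauchy–Schwarz inequality,

$$|\mathrm{per}(M_c)|\le\|(D^{1/2}U^T)^{\otimes t}\psi_c\|\,\|(D^{1/2}V^T)^{\otimes t}\psi_c\|\le\tfrac12\{\mathrm{per}(F_c)+\mathrm{per}(F'_c)\}.$$

Let $g$ be a centered circularly symmetric complex Gaussian vector with $Egg^*=F$. Wick's formula gives $\mathrm{per}(F_c)=E\prod_j|g_{jc_j}|^2$. Take $\zeta=(1-\epsilon)/(1+\epsilon)$, so that $\zeta D_i\le1-\epsilon$. The inequality $y\le e^{\zeta y}/(e\zeta)$ yields

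$$\sum_c\mathrm{per}(F_c)=E\prod_{j=1}^t\big(|g_{j1}|^2+|g_{j2}|^2\big)\le(e\zeta)^{-t}Ee^{\zeta\|g\|^2}=(e\zeta)^{-t}\prod_{i=1}^{2t}(1-\zeta D_i)^{-1}.$$

The same bound holds for $F'$. Next,

$$-\log(1-\zeta D_i)\le\frac{\zeta D_i}{1-\zeta D_i}\le\frac{D_i}{\epsilon}\le\frac\epsilon2+\frac{D_i^2}{2\epsilon^3}.$$

Insert these bounds in (9), and use $(1+\epsilon)(1-\epsilon)^{-2}\le e^{5\epsilon}$. This gives

$$|\rho_1|\le(2e)^{-t}\,e^{6\epsilon t}\exp\Big(\frac{\|M\|_F^2}{2\epsilon^3}\Big).\tag{10}$$

*Step 3: moments.* Fix $H\in\mathcal H$. Let $h$ be a uniform sign vector in $\mathbb R^m$, and let $G\sim N(0,I_{2t})$ be independent of it. Since $\|H\|^2\le2m$,

$$E\exp\Big(\frac{\|Hh\|^2}{8m}\Big)=E\exp\Big(\frac{G^THh}{2\sqrt m}\Big)\le E\exp\Big(\frac{\|H^TG\|^2}{8m}\Big)\le Ee^{\|G\|^2/4}=2^t.$$

Now $m\|M\|_F^2/8$ is the sum of $\|Hh\|^2/(8m)$ over the $2t$ rows $h$ of $H'$. These rows are independent for a uniform sign matrix, and conditioning on $H'\in\mathcal H$ costs at most a factor two. Hence, for independent uniform $H,H'\in\mathcal H$,

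$$E\exp(m\|M\|_F^2/8)\le2^{2t^2+1}.$$

Raise (10) to the power $q_0=\epsilon^3m/4$ and take expectations. Because $m\ge m_0$, we have $2^{2t^2+1}\le e^{2t^3}\le e^{\epsilon tq_0}$. It follows that

$$\|\rho_1\|_{L^{q_0}}\le(2e)^{-t}e^{7\epsilon t}\le(3^t)^{-a_*+7\epsilon}=(3^t)^{-a-\epsilon}.\tag{11}$$

*Step 4: choice of parameters.* Take

$$r=\Big\lfloor\frac{\log d}{t\log3}\Big\rfloor,\qquad m=\Big\lfloor\frac{\log p}{3r\log t}\Big\rfloor.$$

For $d\ge3^t$ we have $1\le r\le(\log d)/t$. If $\delta$ is small enough and $d\le p^\delta$, then

$$m\ge m_0\qquad\text{and}\qquad m\ge\frac{t\log p}{6\log t\,\log d}.$$

By the choice of $t$, this gives $q_0\ge b\log p/\log d=q$.

Let $B=B_1^{\otimes r}$, and let $\mathcal S$ consist of the products $S_1(H_1)\times\cdots\times S_1(H_r)$ with all $H_l\in\mathcal H$. The set $S_1(H)$ determines $H$, through the vectors $z$ with one nonzero coordinate. A uniform member of $\mathcal S$ therefore corresponds to independent uniform $H_1,\dots,H_r$.

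Each $S$ has $k=3^{tr}$ elements, and $d/3^t<k\le d$. Also $T_S=\bigotimes_lT_1(H_l)\ne0$, and $\rho$ is a product of $r$ independent copies of $\rho_1$. By (11),

$$\|\rho\|_{L^q}\le\|\rho\|_{L^{q_0}}\le k^{-a-\epsilon}\le d^{-a}$$

for $d\ge d_1$. This proves (C).

The row $(z,\ell)=(0,0)$ of $B_1$ is zero and belongs to every $S_1(H)$. Its $r$-fold product is the row $u_0$, which completes (B).

The row $(0,\mathbf 1)$ of $B_1$ has no zero entry, so $B$ has no zero column. Entries of $B_1$ are at most $t^t$ in size, and so

$$\mathrm{size}(B)\le4\big\{(6mt)^t(2t+1)^m\big\}^r.$$

Since $m\ge128t^2$, we have $4(6mt)^t\le m^{3t}\le e^{3t\sqrt m}\le t^m$. Also $2t+1\le t^2$. Thus $\mathrm{size}(B)\le t^{3mr}\le p$, which proves (A). ∎

### Proof of Theorem 2

Let $L_S=dP_S/dP_0$. For symmetric $\Delta,\Delta'$ of norm less than one, the likelihood ratios $L,L'$ of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ satisfy

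$$E_0LL'=\det(I-\Delta\Delta')^{-1/2},\tag{12}$$

by Gaussian integration. Hence

$$\chi_{SS'}\equiv E_0(L_S-1)(L_{S'}-1)=(1-x_{SS'})^{-\nu}-1\le\Gamma.$$

If $x_{SS'}\le1/(8n)$, then $\chi_{SS'}\le1/(4n)$. By Markov's inequality,

$$\eta\equiv P\{\chi_{SS'}>1/(4n)\}\le(8n\alpha)^q.$$

*Part A.* Fix a query $\phi$, with means $\mu_0$ and $\mu_S$. Call $S$ *exposed* if $\mu_0$ is not admissible under $P_S$. For such $S$, the difference $e_S=|\mu_S-\mu_0|$ exceeds (2), so

$$0<\mathrm{Var}_0\phi\le\mu_0(1-\mu_0)\le\mu_S(1-\mu_S)+e_S<2ne_S^2.$$

The variance is positive because $P_S\ll P_0$ and $e_S>0$.

Let $\mathcal B$ be the set of exposed $S$ with $\mu_S>\mu_0$, and suppose that it is a fraction $\varpi>0$ of $\mathcal S$. Let $\bar L$ be the average of $L_S$ over $\mathcal B$. Then

$$\Big(\frac{\mathrm{Var}_0\phi}{2n}\Big)^{1/2}\le E_0(\bar L-1)(\phi-\mu_0)\le\{E_0(\bar L-1)^2\ \mathrm{Var}_0\phi\}^{1/2}.$$

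The quantity $E_0(\bar L-1)^2$ is the average of $\chi_{SS'}$ over $\mathcal B\times\mathcal B$. Therefore

$$\frac1{2n}\le\frac1{4n}+\frac{\Gamma\eta}{\varpi^2},$$

that is, $\varpi\le2(n\Gamma\eta)^{1/2}$. The case $\mu_S<\mu_0$ is identical. So one query exposes at most a fraction $4(n\Gamma\eta)^{1/2}$ of $\mathcal S$.

Condition on the method's internal randomness, and run it with the answers $E_0\phi$. This produces at most $Q$ queries, none depending on $S$. If none of them exposes $S$, the run on $P_S$ under the null-first rule is the same. A union bound proves (A).

*Part B.* A linear change of variables preserves degree, so work with $P_0=N(0,I)$. Let $L_S^{(j)}$ be the Hermite component of degree $j$ of the likelihood ratio for $n$ observations.

For $0<\tau<1$, the Ornstein–Uhlenbeck operator with correlation $\tau$ multiplies this component by $\tau^j$. It also turns the likelihood ratio of $N(0,I+\Delta_S)$ into that of $N(0,I+\tau^2\Delta_S)$. By (12),

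$$\sum_{j\ge0}\tau^jE_0L_S^{(j)}L_{S'}^{(j)}=(1-\tau^2x_{SS'})^{-n\nu}.$$

Odd coefficients vanish, and the coefficient of $\tau^{2j}$ is

$$x_{SS'}^j\prod_{i=0}^{j-1}\frac{n\nu+i}{i+1},$$

which is at most $(n|x_{SS'}|)^j$ in size.

By the Cauchy–Schwarz inequality, $\mathrm{Adv}(n,2q)$ is at most the norm of the averaged likelihood ratio projected on degrees $1$ to $2q$. Therefore

$$\mathrm{Adv}(n,2q)^2\le\sum_{1\le j\le q}n^jE|x_{SS'}|^j\le\sum_{j\ge1}(n\alpha)^j\le2n\alpha.\qquad∎$$

### Common preparation for Theorems 3 and 4

Given $(a,b)$, choose $a'$ with $\max(a,3/2)<a'<a_*$. Put $\gamma=(a'-a)/2$ and $b'=4(b+10)/\gamma$. Apply Theorem 1 with $(a',b')$, and write $q'=b'\log p/\log d$, so that $q'\ge2$. We enlarge $d_1$ when needed. Since $\rho(S,S)=1$,

$$|\mathcal S|^{-1}\le E|\rho|^{q'}\le p^{-a'b'}\le p^{-2}.\tag{13}$$

Both proofs use vectors $w_S$ whose inner products are those of $(\lambda T_S,y_S)$, for some $y_S$ with $\|y_S\|^2\le p^3$. The vector $T_S$ is integer and nonzero, and $\mathrm{size}(B)\le p$. Hence $1\le\|T_S\|\le p$, and

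$$\|w_S\|^2\le p^8+p^3\le\omega.\tag{14}$$

Write $\bar w_S=w_S/\|w_S\|$ and $\bar\rho=\langle\bar w_S,\bar w_{S'}\rangle$. Then $|\bar\rho|\le|\rho|+p^3/\lambda^2=|\rho|+p^{-3}$, so

$$\|\bar\rho\|_{L^{q'}}\le2d^{-a'}.\tag{15}$$

We will verify Assumption A with $q=q'/2$ and $\Gamma=1+\omega\le p^{10}$. In Theorem 3 we will have $\alpha=2d^{-a'}$ and $n\le d^a$. In Theorem 4 we will have $\alpha=4d^{-2a'}$ and $n\le d^{2a}$. In both cases $n\le p^4$ and $8n\alpha\le32d^{-2\gamma}\le d^{-\gamma}$.

Theorem 2(A) then shows that all $p^b$ answers equal the null answers, except with probability at most

$$4p^{b+7}p^{-\gamma b'/4}\le p^{-2}.\tag{16}$$

The output computed from the null answers is independent of $S$. By (13) and (16), a method identifies $S$ with probability at most $2p^{-2}\le1/p$.

Since $2q=q'\ge b\log p/\log d$, Theorem 2(B) gives part (C) of both theorems with $c=\gamma/2$.

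### Proof of Theorem 3

Put $w_S=\Sigma^{1/2}v_S$. Its inner products are those of $(\lambda T_S,v_S)$, so (14) and (15) hold.

By (14), the nonzero entries of $\beta_S$ are at least one. Since $\Sigma\succeq I$, every conditional covariance matrix of $X_{A_0\setminus A}$ given $X_A$ is also at least $I$. Thus $\sigma_A^2-\sigma^2\ge|A_0\setminus A|$, which proves (A).

Use the coordinates $(\Sigma^{-1/2}X,\ Y/\sqrt{1+\omega})$, and put $\theta=\omega/(1+\omega)$. Then $P_0=N(0,I)$ and

$$\Delta_S=\theta^{1/2}\begin{pmatrix}0&\bar w_S\\ \bar w_S^T&0\end{pmatrix},\qquad\det(I-z\Delta_S\Delta_{S'})=(1-z\theta\bar\rho)^2.$$

Assumption A holds with $\nu=1$, $x_{SS'}=\theta\bar\rho$ and $\alpha=2d^{-a'}$. The preparation now gives (C) and the selection claim in (B).

For prediction, let $f$ be the output under the null answers, and condition on the method's randomness. The law of $X$ does not depend on $S$. If $Ef(X)^2=\infty$, then $R_S^2(f)=0$. Otherwise put $g=E\{f(X)\Sigma^{-1/2}X\}$. Bessel's inequality gives $\|g\|^2\le Ef(X)^2$, so

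$$E_SY^2-E_S(Y-f(X))^2\le2\sqrt\omega\,\langle g,\bar w_S\rangle-\|g\|^2\le\omega\,\langle\bar g,\bar w_S\rangle^2.$$

Here $\bar g=g/\|g\|$, and $\bar g=0$ if $g=0$. Hence $R_S^2(f)\le\langle\bar g,\bar w_S\rangle^2$. Averaging over $S$,

$$E\langle\bar g,\bar w_S\rangle^2\le\|E\,\bar w_S\bar w_S^T\|_F=(E\bar\rho^{\,2})^{1/2}\le2d^{-3/2}.$$

Together with (16), this gives $E\,R_S^2(\hat f)\le2d^{-3/2}+p^{-2}\le1/d$. ∎

### Proof of Proposition 1

For fixed $A$, the residual sum of squares is distributed as $\sigma_A^2\chi^2_{n-|A|}$. There are at most $(p+1)^{p_0}$ sets with $|A|\le p_0$. Suppose that $n\ge Cp_0\log p$. By the chi-square tail bound and a union bound, with probability at least $1-1/p$ every residual sum of squares lies between $\frac78n\sigma_A^2$ and $\frac98n\sigma_A^2$. Since $\frac43\cdot\frac78>\frac98$, the set $A_0$ is then the unique minimizer. This proves (A).

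For (B), query $I(|Y-X^T\beta|\le\sigma)$ for each candidate coefficient vector $\beta$. Its mean is $2\Phi(1)-1>0.68$ at the true vector. At any other candidate it is at most $2\Phi(\sqrt3/2)-1<0.62$. For $n=400$ the tolerance (2) is at most $0.025$, so the largest answer identifies the true vector. ∎

### Proof of Theorem 4

The network is acyclic, so $\Omega_0$ is positive definite. Its quadratic form is

$$y^T\Omega_0y=\lambda^{-2}\sum_{\text{sources }j}y_j^2+\sum_{\text{other nodes }j}\Big(y_j-\sum_{\text{parents }l\text{ of }j}\pm y_l\Big)^2.$$

A copy occurs in at most three squares of the second sum. A partial sum occurs in two, and a terminal or an added node occurs in one. A source occurs in exactly one, because $B$ has no zero column. Two distinct nodes occur together in at most one square, and two terminals never do.

It follows that $\Omega_0$ has diagonal entries in $[1,3]$ and off-diagonal entries in $\{0,\pm1\}$. Its graph has degree at most four. Each terminal has diagonal entry one and degree at most one.

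Adding $v_Sv_S^T$ joins the terminals in $S$ into a clique, with entries equal to one. Their diagonal entries become two, and their degrees are at most $k\le d$. This proves (A). It also shows that the graph determines $S$.

Let $Z$ denote the vector of all nodes. Solving the equations of Section 5.1 for the noises defines an invertible linear map $Z\mapsto\xi$ that does not depend on $S$. Under $P_0$, $\xi\sim N(0,I)$. Write $v_S^TZ=w_S^T\xi$. The coordinates of $w_S$ are as follows.

- At source $o$, the coordinate is $\lambda\sum_{u\in S}B_{uo}$.
- At a copy, it is a sum of at most $p$ signs.
- At any other node, it is zero or one.

Thus $w_S=(\lambda T_S,y_S)$ with $\|y_S\|^2\le p^3$, and (14) and (15) hold.

Under $P_S$, the vector $\xi$ has precision matrix $I+w_Sw_S^T$. With $\theta_S=\|w_S\|^2/(1+\|w_S\|^2)$, this gives

$$\Delta_S=-\theta_S\,\bar w_S\bar w_S^T,\qquad\det(I-z\Delta_S\Delta_{S'})=1-z\,\theta_S\theta_{S'}\bar\rho^{\,2}.$$

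Take $\nu=1/2$ and $x_{SS'}=\theta_S\theta_{S'}\bar\rho^{\,2}$. By (14), $x_{SS'}\le1-1/(1+\omega)$. By (15),

$$\|x_{SS'}\|_{L^{q'/2}}\le\|\bar\rho\|^2_{L^{q'}}\le4d^{-2a'}.$$

So Assumption A holds, and the preparation gives (B) and (C). ∎

### Proof of Corollary 1

Row $u_0$ of $B$ is zero, so its terminal is isolated in $\Omega_0$. In $\Omega_S$ it has diagonal entry two, and off-diagonal entries equal to one on $A_0=S\setminus\{u_0\}$. Hence

$$Y\mid X\sim N\Big(-\frac12\sum_{u\in A_0}X_u,\ \frac12\Big).$$

Let $A\ne A_0$ with $|A|\le p_0$. Then $J=A_0\setminus A$ is nonempty. By the Schur complement formula, the $J\times J$ block of the precision matrix of $X$ is $I+\frac12\mathbf 1\mathbf 1^T$. Conditioning on all features outside $J$ can only reduce the residual variance, so

$$\sigma_A^2-\sigma^2\ge\frac14\,\mathbf 1^T\Big(I+\frac12\mathbf 1\mathbf 1^T\Big)^{-1}\mathbf 1=\sigma^2\,\frac{|J|}{|J|+2}.$$

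This gives $C_{\min}\ge\sigma^2/(p_0+2)$. It also gives $\sigma_A^2\ge\frac43\sigma^2$, so Proposition 1 applies. Finally, $A_0$ determines $S$ and therefore the graph, and the lower bound follows from Theorem 4(B). ∎
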